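\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\newcommand{\cony}{\mathbb{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{A sharp temperature ratio for the long-time stability of a consensus-based algorithm for min-max problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The consensus-based min-max algorithm of \cite{BHQ}, whose mean-field limit was justified in \cite{HW}, is known to approach the solution up to a finite time. We ask whether it stays there. For isotropic noise and an explicit class of costs, the answer changes when the ratio $\beta/\alpha$ of the two inverse temperatures crosses $\frac{q}{q-1}\theta^*$. Here $\theta^*\in[0,1]$ measures how far the solution is from being a saddle point, and $q=2\lambda/\sigma^2+2-d$. Above this ratio the mean-field dynamics reaches consensus near the solution. Below it, the dynamics finds the solution, stays for an exponentially long time, and then leaves. In particular, the choice $\alpha=\beta$ can fail for arbitrarily weak noise, even with Gaussian initial data and a unique Lipschitz best response.

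\section{Introduction}

In a min-max problem one agent commits to a decision and a second agent answers with the most damaging reply. Given a cost $\rE:\RR^d\times\RR^d\to\RR$ with upper envelope $\bE(x):=\sup_y\rE(x,y)$, a global solution is a pair
\[
x^*\in\arg\min\bE,\qquad y^*\in\arg\max\rE(x^*,\cdot).
\]
It need not be a saddle point. The first agent may have decisions that do better than $x^*$ against $y^*$, and that are ruled out only because the second agent would change its reply.

Borghi, Huang and Qiu \cite{BHQ} adapted consensus-based optimization (CBO) \cite{PTTM,CCTT} to this problem by nesting two weighted means. With isotropic noise, the mean-field dynamics is
\begin{equation}\label{eq:mf}\tag{MF CBO}
\begin{cases}
\diff X_t=-\lambda(X_t-m_t)\diff t+\sigma|X_t-m_t|\diff B^X_t,\\
\diff Y_t=-\lambda(Y_t-\cony_t(X_t))\diff t+\sigma|Y_t-\cony_t(X_t)|\diff B^Y_t.
\end{cases}
\end{equation}
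Here $\lambda,\sigma>0$, the variables $X_0,Y_0$ and the Brownian motions $B^X,B^Y$ are independent, and
\[
\cony_t(x):=\frac{\EE[Y_te^{\beta\rE(x,Y_t)}]}{\EE[e^{\beta\rE(x,Y_t)}]},\qquad
F_t(x):=\rE(x,\cony_t(x)),\qquad
m_t:=\frac{\EE[X_te^{-\alpha F_t(X_t)}]}{\EE[e^{-\alpha F_t(X_t)}]}.
\]
For bounded Lipschitz costs and initial laws with all moments finite, Huang and Warnett \cite[Theorems 1.2, 1.3 and Lemma 2.2]{HW} show that \eqref{eq:mf} has a unique strong solution with finite moments, that $m_t$ and $\cony_t$ are continuous in $t$ (the latter uniformly in $x$), and that the $N$-particle algorithm converges to \eqref{eq:mf} on bounded time intervals.

\subsection{Motivation}
For anisotropic noise and a unique Lipschitz best response, it is proved in \cite{BHQ} that
\[
V(t):=\EE|X_t-x^*|^2+\EE|Y_t-y^*|^2
\]
decays until it reaches a prescribed accuracy. As in \cite{FKR}, the analysis stops at that time. For min-max problems there is a specific reason for concern about later times. Once the $Y$-population has contracted to $y^*$, it can no longer produce the replies that made $x^*$ optimal.

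The infinite-horizon results that we know of do not address this. Some impose conditions linking the temperature to the drift or to the initial variance \cite{CCTT,GHKV}. This includes the closest work \cite{BDEZ}, which treats the different algorithm of \cite{HQR} for saddle points, with $\lambda/\sigma^2$ exponentially large in $\alpha$ and $\beta$. Others concern minimization with a modified dynamics \cite{HKS,BDP,FHKM}. We keep the dynamics unchanged, fix $\lambda,\sigma$, and let $\alpha\to\infty$ with $\beta=\theta\alpha$. The ratio $\theta$ turns out to play a role like that of the timescale separation in gradient descent-ascent \cite{JNJ,FR}, although the mechanism is a nonlocal one, carried by the tails of the two populations.

\subsection{Main Results}
Throughout, $B_R$ is the closed ball of radius $R$ about the origin, $d\ge2$, and
\[
q:=\frac{2\lambda}{\sigma^2}+2-d>4 .
\]
We make the following standing assumptions.
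\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The cost $\rE$ is bounded and Lipschitz.
\item\label{A2} The only min-max solution is $(0,0)$, and $\rE(0,0)=0$. Each $\rE(x,\cdot)$ has convex superlevel sets.
\item\label{A3} There are $R_0,c_0>0$ such that $\rE(x,0)\ge c_0$ for $|x|\ge R_0$, and $\rE(x,y)\le\rE(x,0)-c_0$ for $|y|\ge R_0$ and all $x$.
\end{enumerate}
Define the \emph{gain} of the first agent from an unanswered deviation, and the \emph{regret} of the second agent for not answering, by
\[
G(x):=-\rE(x,0),\qquad \Delta(x):=\bE(x)-\rE(x,0).
\]
Their suprema are denoted $G_{\max}$ and $\Delta_{\max}$. Set
\[
\Gamma(\ell):=\max\{G(x):\Delta(x)\le\ell\},\qquad
\theta^*:=\sup_{\ell>0}\frac{\Gamma(\ell)}{\ell},\qquad
\theta_c:=\frac{q}{q-1}\,\theta^* .
\]
Since $\Delta-G=\bE\ge0$, we have $\theta^*\in[0,1]$. Moreover $\theta^*=0$ exactly when the solution is a saddle point. Two further assumptions are used where stated.
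\begin{enumerate}[label=(A\arabic*),start=4]
\item\label{A4} The set $\mathcal W:=\{x\ne0:G(x)\ge0\}$ lies in a half-space $\{x\cdot\mathbf e\ge c_0\}$ with $|\mathbf e|=1$, the function $\Gamma$ is Lipschitz, and $\theta^*\Delta_{\max}\ge\frac32G_{\max}$.
\item\label{A5} Near the origin $\rE(x,y)=f(x)-g(y)$ with $f,g\in C^2$ and $f(0)=g(0)=0$. Both $A=\nabla^2f(0)$ and $A=\nabla^2g(0)$ satisfy $2\lambda\,\lambda_{\min}(A)>\sigma^2\operatorname{tr}A$.
\end{enumerate}
Fix laws $\rho^X,\rho^Y$ with all moments finite and with densities that are bounded away from zero on compact sets, for example any nondegenerate Gaussians. For $\eps\in(0,1]$ we take
\begin{equation}\label{eq:init}
X_0\sim(1-\eps)\delta_0+\eps\rho^X,\qquad Y_0\sim(1-\eps)\delta_0+\eps\rho^Y .
\end{equation}
Fix $\theta>0$ and let $\beta=\theta\alpha$. We say that the dynamics \emph{keeps} the solution if $\sup_{t\ge\log\alpha}V(t)\to0$ as $\alpha\to\infty$ and, for each large $\alpha$, $(X_t,Y_t)$ converges in $L^2$ to a deterministic point as $t\to\infty$. It \emph{loses} the solution if there are $c,C>0$ with
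\[
\lim_{\alpha\to\infty}\ \sup_{\log\alpha\le t\le e^{c\alpha}}V(t)=0,
\qquad
\liminf_{\alpha\to\infty}\ \sup_{e^{c\alpha}\le t\le e^{C\alpha}}|\EE X_t|>0 .
\]
The first theorem concerns perturbations of the stationary state at the solution.

\begin{theorem}[Stability threshold]\label{thm:stab}
Let \ref{A1}--\ref{A3} hold and let $\eps=e^{-\delta\alpha}$, where $\delta>0$ is sufficiently small and independent of $\alpha$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta>\frac q{q-1}\max\big\{\theta^*,\frac{3G_{\max}}{2\Delta_{\max}}\big\}$, with $0/0:=0$, then \eqref{eq:mf} keeps the solution. This covers every $\theta\ge2$, and under \ref{A4} every $\theta>\theta_c$.
\item If \ref{A4} holds and $\theta<\theta_c$, then \eqref{eq:mf} loses the solution.
\end{enumerate}
\end{theorem}

The same threshold governs initial data that contain no information about the solution.

\begin{theorem}[Threshold for global convergence]\label{thm:global}
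Let \ref{A1}--\ref{A3} and \ref{A5} hold. Then both assertions of Theorem \ref{thm:stab} hold for $\eps=1$, that is, for the fixed initial law $\rho^X\otimes\rho^Y$.
\end{theorem}

\begin{corollary}[Equal temperatures can fail]\label{cor:ex}
For every $\theta<q/(q-1)$, and in particular for $\beta=\alpha$, there is a cost satisfying \ref{A1}--\ref{A5}, with a unique, bounded and Lipschitz best response, for which \eqref{eq:mf} started from $\rho^X\otimes\rho^Y$ loses the solution.
\end{corollary}

\begin{remark}
The following heuristic explains $\theta_c$. Suppose that a fraction $e^{-L}$ of each population is far from the solution. An outlier at $x$ goes unanswered once $L>\beta\Delta(x)$, and then displaces $m_t$ by $h=e^{-L+\alpha G(x)}$. The multiplicative noise turns a displacement $h$ into a fraction $h^q$ of new outliers. At $L=\beta\Delta(x)$ we have $h^q>e^{-L}$ exactly when $\theta<\frac q{q-1}G(x)/\Delta(x)$. In that case contraction stalls, and the small displacements add up.
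\end{remark}

\begin{remark}
By \cite[Theorem 1.3]{HW} on $[0,e^{C\alpha}]$, the particle algorithm also leaves the solution with high probability when $N$ is large enough in terms of $\alpha$. We make no claim for moderate $N$. We also do not treat $\theta=\theta_c$, anisotropic noise, $d=1$ or $q\le4$. Assumption \ref{A5} is restrictive, and serves only to verify \ref{C1}--\ref{C2} below.
\end{remark}

The critical moment exponent of CBO with a frozen consensus point was observed in \cite{FRRS}; our $q$ is the tail exponent of Kesten \cite{Kesten} for the underlying random affine recursion. The Laplace bounds below are in the spirit of \cite{FKR}, and the idea of following $\EE e^{-\alpha f(X_t)}$ in time is from \cite{CCTT}. The main new steps are a two-sided formula for the tail of $X_t$ (Lemma \ref{lem:tailX}) and the fact that the pairing of the agents forces $Y_t$ to have the same tail (Lemma \ref{lem:tailY}).

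\subsection{Paper structure}
Section \ref{sec:lemmas} collects the lemmas. Sections \ref{sec:stab} and \ref{sec:global} prove the two theorems, and Appendix \ref{sec:ex} proves the corollary. Constants $c,C>0$ never depend on $\alpha$ or $t$, and $\alpha$ is always large. The symbols $o(\cdot)$ refer to $\alpha\to\infty$ and are uniform in $t$ and $x$. Balls denoted by $U$ are independent of $\alpha$, and error terms may depend on them.

\section{Necessary Lemmas}\label{sec:lemmas}

\subsection{The linear equation}
Both lines of \eqref{eq:mf} have the form
\begin{equation}\label{eq:lin}
\diff W_t=-\lambda(W_t-u_t)\diff t+\sigma|W_t-u_t|\diff B_t .
\end{equation}
For $X$ the centre $u$ is deterministic. For $Y$ it is deterministic after conditioning on the path of $X$, which is independent of $(Y_0,B^Y)$. We set
\[
\mu:=\frac{\sigma^2q}{2},\qquad \psi(p):=\frac{\sigma^2}2p(q-p),\qquad \gamma:=\psi(2)=2\lambda-d\sigma^2,\qquad I:=\psi(q/2)=\frac{\mu q}4 .
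\]

\begin{lemma}[Moments]\label{lem:mom}
For adapted $u$, $2\le p<q$ and $\eta>0$,
\[
\frac{\diff}{\diff t}\EE|W-\EE W|^p\le-(\psi(p)-\eta)\,\EE|W-\EE W|^p+C_\eta\,\EE|u-\EE W|^p .
\]
The same holds with $\EE W$ replaced by $0$. For deterministic $u$, the variance $v:=\EE|W-\EE W|^2$ satisfies
\begin{equation}\label{eq:var}
\dot v=-\gamma v+d\sigma^2|u-\EE W|^2 .
\end{equation}
\end{lemma}
\begin{proof}
With $z=W-\EE W$ and $\tilde u=u-\EE W$, It\^o's formula gives
\[
\frac{\diff}{\diff t}\EE|z|^p=-\lambda p\,\EE\big[|z|^{p-2}z\cdot(z-\tilde u+\EE\tilde u)\big]+\frac{\sigma^2}2p(p+d-2)\,\EE\big[|z|^{p-2}|z-\tilde u|^2\big].
\]
This yields \eqref{eq:var}, and Young's inequality yields the first claim. The uncentred case is analogous.
\end{proof}

\begin{lemma}[Affine representation]\label{lem:aff}
Let $u$ be deterministic. Then $W$ has the law of a process satisfying, for $s\le t$,
\[
W_t=\Phi_{s,t}W_s+\zeta_{s,t},\qquad W_t-\EE W_t=\Phi_{s,t}(W_s-\EE W_s)+\zeta^0_{s,t},
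\]
where $\Phi_{s,t},\zeta_{s,t},\zeta^0_{s,t}$ depend only on Brownian increments in $[s,t]$. The matrix $\Phi_{s,t}$ is a scalar $|\Phi_{s,t}|$ times an orthogonal matrix, and $\log|\Phi_{s,t}|$ is Gaussian with mean $-\mu(t-s)$ and variance $\sigma^2(t-s)$. Thus $\EE|\Phi_{s,t}|^p=e^{-\psi(p)(t-s)}$ for all $p$. If $t-s\le1$ and $p\ge2$, then
\[
\|\zeta_{s,t}\|_{L^p}\le C_p\sup\nolimits_{[s,t]}|u|,\qquad \|\zeta^0_{s,t}\|_{L^p}\le C_p\sqrt{v_t}.
\]
Finally, with an independent copy $W_s'$ of $W_s$, for all $s\le t$ and $R>0$,
\begin{equation}\label{eq:two}
\PP(|W_t|\ge R)\ge\tfrac12\,\PP\big(|\Phi_{s,t}|\,|W_s-W_s'|\ge2R\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathbf B=B^0\,\mathrm{id}+\sum_{i<j}B^{ij}(e_ie_j^\top-e_je_i^\top)$ with independent scalar Brownian motions. The covariance of $\diff\mathbf B\,z$ is $|z|^2\,\mathrm{id}\diff t$. By uniqueness in law we may replace \eqref{eq:lin} by the affine equation $\diff W=(-\lambda\diff t+\sigma\diff\mathbf B)(W-u)$. By It\^o's formula its fundamental matrix satisfies $\Phi_{0,t}^\top\Phi_{0,t}=e^{2\sigma B^0_t-2\mu t}\,\mathrm{id}$. The centred process solves $\diff z=-\lambda z\diff t+\sigma\diff\mathbf B\,(z-\tilde u)$. The Burkholder--Davis--Gundy (BDG) and Gr\"onwall inequalities give the bound on $\zeta$, and also $\|\zeta^0_{s,t}\|_{L^p}^2\le C_p\int_s^t|\tilde u|^2$. This integral is at most $Cv_t$ by \eqref{eq:var}. For \eqref{eq:two}, apply the same affine map to $W_s$ and $W_s'$.
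\end{proof}

We use the tube estimate behind the support theorem \cite{SV}. Consider a tube around a Lipschitz path on a bounded time interval, and an It\^o process started at the beginning of the path, with bounded coefficients and uniformly elliptic diffusion inside the tube. It stays in the tube with a probability that is bounded below in terms of these bounds, the radius, the duration and the Lipschitz constant.

\begin{lemma}[Lower bounds on mass]\label{lem:mass}
Let $u$ be deterministic and $K\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $|u|\le K$ on $[0,t)$ and $W_0$ has one of the laws \eqref{eq:init}, then on $B_K$ the law of $W_t$ dominates $\eps e^{-C_K(1+t)}$ times Lebesgue measure.
\item If $t\ge2$, $|u|\le\varrho/2$ on $[0,t)$ and $\varrho\le|W_0|\le K2^t\varrho$, then $\PP(|W_t-x|\le\varrho/K)\ge e^{-C_Kt}$ for all $|x|\le K\varrho$.
\end{enumerate}
\end{lemma}
\begin{proof}
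(a) For large $K'\ge K$, the event $\{2\le|\Phi_{s,s+1}|\le3,\ |\zeta_{s,s+1}|\le K'\}$ has probability at least $c$. On it the preimage of $B_{K'}$ under the affine map lies in $B_{K'}$. Hence a lower bound for the density on $B_{K'}$ loses at most a factor $c3^{-d}$ per unit time. In an initial step of length less than one, $\Phi^{\pm1}$ and $\zeta$ are bounded by a constant with probability at least $\frac12$, and we use the initial density on a larger ball.

(b) By scaling, let $\varrho=1$. The equation is elliptic outside $B_{3/4}$, and this region is connected because $d\ge2$. We apply the tube estimate once per dyadic scale, with a constant that is independent of the scale. It shows that for fixed $K'$, every unit ball with centre in $\{2\le|x'|\le K'+2\}$ has mass at least $e^{-Ct}$ at time $t-1$. For large $K'$, the last unit step satisfies $|\Phi|\le1/(3K)$ and $|\Phi^{-1}(x-\zeta)|\le K'$ with probability at least $c$. The preimage of the target ball then has radius at least $3$ and contains one of those unit balls.
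\end{proof}

\subsection{The consensus points}
Let $\pi_{t,x}$ be the law of $Y_t$ reweighted by $e^{\beta\rE(x,\cdot)}$, so that $\cony_t(x)$ is its mean.

\begin{lemma}[Laplace bound]\label{lem:lap}
Suppose that $\EE|Y_t|\le C$ and $\EE e^{\beta\rE(x,Y_t)}\ge e^{\beta(H-o(1))}$, where $H\ge\rE(x,0)-c_0/2$. Then $\int|y|\diff\pi_{t,x}\le R_0+o(1)$ and $F_t(x)\ge H-o(1)$.
\end{lemma}
\begin{proof}
For $0<\eta<c_0/2$, the set $\mathcal K=\{\rE(x,\cdot)\ge H-\eta\}$ is nonempty, convex and contained in $B_{R_0}$. Also $\int_{\mathcal K^c}(1+|y|)\diff\pi_{t,x}\le Ce^{-\beta\eta/2}$. Hence $\cony_t(x)$ is within $o(1)$ of $\mathcal K$, and $\eta$ is arbitrary.
\end{proof}

We write $a_t=\EE X_t$, $b_t=\EE Y_t$, $M^X_p=\EE|X_t-a_t|^p$, $M^Y_p=\EE|Y_t-b_t|^p$, $v^X=M_2^X$ and $v^Y=M_2^Y$. To treat both theorems together, fix a small $\delta>0$ and let
\[
(\eps,t_1)=(e^{-\delta\alpha},0)\qquad\text{or}\qquad(\eps,t_1)=(1,\delta\alpha).
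\]
Until the end of Section \ref{sec:stab} we assume that the populations have condensed by time $t_1$:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} For $t<t_1$ we have $m_t=o(1)$ and $\sup_x|\cony_t(x)|\le R_0+1$.
\item\label{C2} On $[t_1/2,t_1]$ we have $|a_t|+|b_t|=o(1)$, and $M_p^X+M^Y_p\le\eps e^{-\psi(p)t+o(\alpha)}$ for each $p\in[2,q)$.
\end{enumerate}
These conditions are immediate when $t_1=0$. In the other case they are proved in Section \ref{sec:global}.

Fix $\kappa\in(0,\delta/4)$, small in terms of $\delta$, so that $v^X+v^Y\le e^{-2\kappa\alpha}$ on $[t_1/2,t_1]$. Let $\omega=\omega_\alpha\to0$ be arbitrary, subject to being at least $1/\alpha$ and at least twice the $o(1)$ terms in \ref{C1}--\ref{C2}. Let $\tau\in[t_1,\infty]$ be the largest time such that
\begin{equation}\label{eq:calm}
|a_t|\le\omega,\quad|b_t|\le\omega,\quad|m_t|\le2\omega,\quad v^X_t+v^Y_t\le e^{-\kappa\alpha}\qquad\text{for }t_1/2\le t<\tau .
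\end{equation}
The bounds on $a,b,v^X,v^Y$ also hold at $t=\tau$ if $\tau$ is finite. The \emph{displacement} $h_t:=m_t-a_t$ drives the mean through $\dot a=\lambda h$ and the variance through \eqref{eq:var}.

\begin{lemma}[Decomposition of the displacement]\label{lem:dec}
There is $r\in(0,c_0\wedge1)$ such that the following holds for $t\in[t_1/2,\tau]$.
\begin{enumerate}[label=(\alph*)]
\item $|\cony_t|\le R_0+1$, $F_t\ge-G-o(1)$, and $|\cony_t(x)-b_t|\le e^{\kappa\alpha/4}v^Y_t$ for $|x|\le r$.
\item Let $w=e^{-\alpha F_t}$, $S_t=\{F_t<-\kappa/8\}$ and
\[
h'_t:=\frac{\EE\big[(X_t-a_t)(w(X_t)-w(a_t));\,X_t\in S_t\big]}{\EE w(X_t)},\qquad h_t'':=h_t-h_t' .
\]
Then $w(a_t)=e^{o(\alpha)}$, $S_t\subset\{G\ge\kappa/16\}\subset B_{R_0}\setminus B_r$, and
\begin{equation}\label{eq:hh}
|h''_t|\le e^{\kappa\alpha/4}v^X_t,\qquad|h'_t|\le e^{-\alpha\inf F_t+o(\alpha)}\,\PP(|X_t|>r).
\end{equation}
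\end{enumerate}
\end{lemma}
\begin{proof}
(a) As $Y_t\to0$ in $L^2$ when $\alpha\to\infty$, Lemma \ref{lem:lap} applies with $H=\rE(x,0)$. This gives the first two bounds. The function $\tilde w(y)=e^{\beta(\rE(x,y)-\rE(x,b_t))}$ has Lipschitz constant at most $e^{\beta\Delta(x)+o(\alpha)}$, and $\EE\tilde w(Y_t)\ge\frac12$. Since
\[
\cony_t(x)-b_t=\EE\big[(Y_t-b_t)(\tilde w(Y_t)-\tilde w(b_t))\big]\big/\EE\tilde w(Y_t)
\]
and $\Delta(x)\le C|x|$, the third bound holds for small $r$.

(b) Part (a) gives $F_t(a_t)=o(1)$ and, after decreasing $r$, the inclusions. The Lipschitz constant of $\cony_t$ is at most $C\beta\sup_x\int|y|\diff\pi_{t,x}$, so $F_t$ is $C\alpha$-Lipschitz. By Chebyshev's inequality $\EE w(X_t)\ge w(a_t)/2$, which gives the bound on $h'$. The term $h''$ is given by the same formula as $h'$ with $S_t^c$ in place of $S_t$. On $S_t^c$ we have $|w(x)-w(a_t)|\le C\alpha^2e^{\kappa\alpha/8}|x-a_t|$.
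\end{proof}

Note that $e^{\kappa\alpha/4}v\le e^{-\kappa\alpha/4}\sqrt v$ for both variances. So Lemmas \ref{lem:mom} and \ref{lem:dec} give, on $[t_1,\tau]$ and for fixed $2\le p<q$ and $\eta>0$,
\begin{align}
\dot M^X_p&\le-(\psi(p)-\eta)M_p^X+C_\eta|h'|^p,\label{eq:MX}\\
\dot M^Y_p&\le-(\psi(p)-\eta)M_p^Y+C_\eta\,\PP(|X_t|>r).\label{eq:MY}
\end{align}

\begin{lemma}[Control by $h'$]\label{lem:close}
If $|h'|\le e^{-\kappa\alpha}$ on $[t_1,\tau]$, then on this interval $v^X+v^Y\le Ce^{-2\kappa\alpha}$, $|h|\le2e^{-\kappa\alpha}$, and
\[
\int_{t_1}^t\big(v^X+v^Y+|h''|+|\dot b|\big)\le Ce^{-\kappa\alpha/2}\Big(1+\int_{t_1}^t|h'|\Big).
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:MX}--\eqref{eq:MY} with $p=2$, together with $\PP(|X_t|>r)\le Cv^X$. This gives the pointwise bounds and $\int(v^X+v^Y)\le Ce^{-2\kappa\alpha}+Ce^{-\kappa\alpha}\int|h'|$. Finally, $|h''|+|\dot b|\le Ce^{\kappa\alpha/4}(v^X+v^Y)$ by Lemma \ref{lem:dec}.
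\end{proof}

\subsection{The tails of the two populations}
For $J\ge0$ and $T>0$ let
\begin{equation}\label{eq:Psi}
\Psi(J,T):=\frac{(J+\mu T)^2}{2\sigma^2T}=\max_{p\ge q/2}\big(pJ+\psi(p)T\big).
\end{equation}
This function is homogeneous of degree one and strictly increasing in $J$, and $\Psi(J,J/\mu)=qJ$. With $J_s:=\frac12\log^+(1/v^X_s)$, define
\begin{equation}\label{eq:L}
L_t:=\min\Big\{\log\frac1\eps+It,\ \inf_{0\le s<t}\Psi(J_s,t-s)\Big\}.
\end{equation}
Then $0\le L_t\le(1+I)\delta\alpha$ for $t\le t_1$. Since $\partial_T\Psi\le I$,
\begin{equation}\label{eq:Lup}
L_t\le L_s+I(t-s)\qquad\text{for }s\le t .
\end{equation}

\begin{lemma}[Tail of $X$]\label{lem:tailX}
Fix $\Lambda>\delta$. On $[3t_1/4,\tau]$ the function $L_t\wedge\Lambda\alpha$ is $C$-Lipschitz, and
\begin{align}
\PP(|X_t|\ge R)&\le\alpha^CR^{-2}e^{-(L_t\wedge\Lambda\alpha)}&&\text{for all }R\ge r,\label{eq:up}\\
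\PP(|X_t|\ge1)&\ge\alpha^{-C}e^{-L_t}&&\text{if }L_t\le\Lambda\alpha.\label{eq:low}
\end{align}
If $L_t\le\Lambda\alpha$ and $t\ge t_1-4$, then $\PP(X_t\in U)\ge e^{-L_t-o(\alpha)}$ for every ball $U$.
\end{lemma}
\begin{proof}
By \eqref{eq:calm}, each $s\le t$ satisfies
\begin{equation}\label{eq:alt}
J_s\ge\kappa\alpha/2\qquad\text{or}\qquad t-s\ge\kappa\alpha .
\end{equation}
So $\Psi(J_s,t-s)\le\Lambda\alpha$ forces $t-s\ge c\alpha$ and $J_s\le C\alpha$. In this region $|\nabla\Psi|\le C$. Thus $L_t\wedge\Lambda\alpha$ is an infimum of $C$-Lipschitz functions of $t$, where the term indexed by $s$ is extended by $\Lambda\alpha$ for $t\le s$.

\noindent\underline{\textit{Step 1: Upper bound.}} Let $z=X-a$, $n=\lceil t\rceil$, $s_j=jt/n$ and $T_j=t-s_j$. By Lemma \ref{lem:aff} and the bound $v^X\le C$,
\begin{equation}\label{eq:sum}
z_t=\sum_{j=0}^n\xi_j,\qquad\EE|\xi_0|^{q/2}\le C\eps e^{-It},\qquad\EE|\xi_j|^p\le C_pe^{-pJ_{s_j}-\psi(p)T_j}\quad(j\ge1,\ p\ge2),
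\end{equation}
where $\xi_0=\Phi_{0,t}z_0$ and $\xi_j=\Phi_{s_j,t}\zeta^0_{s_{j-1},s_j}$. Fix a large $P$, and let $p_j$ maximize $pJ_{s_j}+\psi(p)T_j$ over $[q/2,P]$. If $p_j<P$, the maximum is $\Psi(J_{s_j},T_j)\ge L_t$. If $p_j=P$, then $J_{s_j}\ge(P-q/2)\sigma^2T_j$, so the maximum is at least $PJ_{s_j}/2$. By \eqref{eq:alt} this exceeds $\Lambda\alpha$ when $P$ is large. In both cases the maximum is also at least $IT_j$.

If $|X_t|\ge R$, then $|\xi_j|\ge R/(4(n-j+1)^2)$ for some $j$. Markov's inequality with the exponents $p_j$, and $p_0=q/2$, bounds the probability of this by
\[
CR^{-2}\sum_j(1+T_j)^{2P}\exp\big(-\max\{L_t\wedge\Lambda\alpha,\,IT_j\}\big),
\]
which gives \eqref{eq:up}.

\noindent\underline{\textit{Step 2: Lower bound.}} If $L_t=\log(1/\eps)+It$, then \eqref{eq:low} follows from \eqref{eq:two}, since $\PP(|X_0-X_0'|\ge2)\ge c\eps$ and $\PP(|\Phi_{0,t}|\ge1)\ge\alpha^{-C}e^{-It}$. Otherwise $L_t=\Psi(J_s,t-s)$ for some $s<t$, the infimum being attained by continuity and \eqref{eq:alt}. As $\psi(p)\le p\mu/2$ for $p\ge q/2$, formula \eqref{eq:Psi} gives, for $s'\le s$,
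\[
\Psi(J_s,t-s)\le\Psi(J_{s'},t-s')\le\Psi\big(J_{s'}+\tfrac\mu2(s-s'),\,t-s\big).
\]
Hence $J_{s'}+\frac\mu2(s-s')\ge J_s$. The same argument applied to $\log(1/\eps)+It=\Psi(0,t+\log(1/\eps)/I)$ gives $\frac2q\log(1/\eps)+\frac\mu2s\ge J_s$. Applying Minkowski's inequality to \eqref{eq:sum} at time $s$, we find $\|z_s\|_{L^{q/2}}\le C\alpha e^{-J_s}$.

On the other hand $\EE|X_s-X_s'|^2\ge2e^{-2J_s}$. Since $q/2>2$, H\"older's inequality yields $\PP(|X_s-X_s'|\ge e^{-J_s})\ge\alpha^{-C}$. The Gaussian tail bound gives
\[
\PP(|\Phi_{s,t}|\ge2e^{J_s})\ge\alpha^{-C}e^{-\Psi(J_s+\log2,\,t-s)}\ge c\,\alpha^{-C}e^{-L_t}.
\]
Now \eqref{eq:two} proves \eqref{eq:low}.

\noindent\underline{\textit{Step 3: Balls.}} If $t\ge\sqrt\alpha$, apply \eqref{eq:up} and \eqref{eq:low} at time $t'=t-\sqrt\alpha$, with $\Lambda+1$ in place of $\Lambda$. For large $C'$ they give $\PP(1\le|X_{t'}|\le\alpha^{C'})\ge e^{-L_t-o(\alpha)}$, and we conclude by Lemma \ref{lem:mass}(b) on $[t',t]$. If $t<\sqrt\alpha$, then $t_1=0$ and $L_t=\delta\alpha+o(\alpha)$, so Lemma \ref{lem:mass}(a) applies.
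\end{proof}

\begin{lemma}[Tail of $Y$]\label{lem:tailY}
Let $0<\ell_1<\Delta_{\max}$, let $\delta$ be small in terms of $\ell_1$, and set
\[
t_2:=\tau\wedge\inf\{t\ge t_1:L_t\ge\beta\ell_1\}.
\]
For $t\in[t_1,t_2]$ and every ball $U$,
\begin{equation}\label{eq:Ytail}
\PP(Y_t\in U)\ge e^{-L_t-o(\alpha)},\qquad M^Y_{q/2}(t)\le e^{-L_t+o(\alpha)} .
\end{equation}
Consequently, for each fixed $\eta>0$,
\begin{equation}\label{eq:F}
F_t(x)=\begin{cases}-G(x)+o(1)&\text{if }\Delta(x)\le L_t/\beta-\eta,\\ \bE(x)+o(1)&\text{if }\Delta(x)\ge L_t/\beta+\eta,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:hprime}
-\inf F_t\le\Gamma\big(L_t/\beta+o(1)\big)+o(1),\qquad|h_t'|\le e^{-L_t+\alpha\Gamma(L_t/\beta+o(1))+o(\alpha)} .
\end{equation}
\end{lemma}
\begin{proof}
\underline{\textit{Step 1: Outliers of $X$ create outliers of $Y$.}} Choose $\eta_0>0$ and a closed ball $U_0$ on which $\Delta\ge\ell_1+3\eta_0$. It does not contain the origin. Call a time $s$ \emph{active} if $|\cony_s|\ge\eta_0/\mathrm{Lip}(\rE)$ on $U_0$. We claim that, if $[s,s+4]\subset[t_1/2,\tau]$ and all times in $[s,s+1]$ are active, then
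\begin{equation}\label{eq:feed}
\PP(Y_{s+4}\in U)\ge c_U\,\PP(X_s\in U_0'),
\end{equation}
where $U_0'$ is the concentric ball of half the radius.

Given $X_s\in U_0'$, the tube estimate shows that with probability at least $c$ the path $X$ stays in $U_0$ on $[s,s+1]$ and in $B_r$ on $[s+2,s+4]$. Condition on such a path and put $u_t=\cony_t(X_t)$. By It\^o's formula,
\[
\frac{\diff}{\diff t}\EE\big[|Y_t|^2\,\big|\,X\big]\ge-C\,\EE\big[|Y_t|^2\,\big|\,X\big]+c|u_t|^2 ,
\]
so $\EE[|Y_{s+2}|^2\,|\,X]\ge c$. The conditional fourth moment is bounded by Lemma \ref{lem:mom}, since $|u|\le R_0+1$ and $q>4$. Therefore $c\le|Y_{s+2}|\le C$ with conditional probability at least $c$. On $[s+2,s+4]$ we have $u=o(1)$ by Lemma \ref{lem:dec}(a), and Lemma \ref{lem:mass}(b) proves \eqref{eq:feed}.

All maximizers of $\rE(x,\cdot)$ lie in $B_{R_0}$. Cover this ball by finitely many balls of radius $\min\{\frac12,\eta_0/(4\,\mathrm{Lip}(\rE))\}$ with centres in $B_{R_0}$. If each of them contains $Y_s$ with probability at least $e^{-\beta(\ell_1+\eta_0)}$, then Lemma \ref{lem:lap} gives $F_s(x)\ge\rE(x,0)+\eta_0$ on $U_0$, so $s$ is active. By Lemma \ref{lem:mass}(a) this covers all $s\le(t_1+4)\wedge\tau$ when $\delta$ is small. That lemma also gives the first bound in \eqref{eq:Ytail} when $t_1=0$ and $t\le4$.

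For the remaining $t\in[t_1,t_2]$, suppose that $[t-4,t-3]$ is active. Then \eqref{eq:feed} and Lemma \ref{lem:tailX} give the first bound in \eqref{eq:Ytail}, which in turn shows that $t$ is active. We conclude by induction. Errors do not accumulate, because only activity is passed from one step to the next.

\noindent\underline{\textit{Step 2: Upper bound.}} By \ref{C2}, $M^Y_{q/2}(t_1)\le e^{-L_{t_1}+o(\alpha)}$. By \eqref{eq:MY} and \eqref{eq:up},
\[
M^Y_{q/2}(t)\le e^{o(\alpha)}\Big(e^{-(I-\eta)(t-t_1)-L_{t_1}}+\int_{t_1}^te^{-(I-\eta)(t-s)-L_s}\diff s\Big).
\]
Since $L_s\ge(L_t-I(t-s))_+$, the right side is at most $e^{-(1-\eta/I)L_t+o(\alpha)}$. As $\eta$ is arbitrary and $L_t\le\beta\ell_1$, this proves \eqref{eq:Ytail}.

\noindent\underline{\textit{Step 3: The effective cost.}} For fixed $r'>0$ we now have $\EE[1+|Y_t|;|Y_t|>r']\le e^{-L_t+o(\alpha)}$. We also have
\[
\EE e^{\beta\rE(x,Y_t)}\ge e^{-o(\alpha)}\max\big\{e^{\beta\rE(x,0)},e^{\beta\bE(x)-L_t}\big\}.
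\]
In the first case of \eqref{eq:F} it follows that $\int_{|y|>r'}|y|\diff\pi_{t,x}\to0$ for every $r'$, so $\cony_t(x)=o(1)$. In the second case $\pi_{t,x}(B_{r'})\to0$ for small $r'$. For every $\eta'>0$, the set $\{|y|>r':\rE(x,y)\le\bE(x)-\eta'\}$ contributes $o(1)$ to $\int(1+|y|)\diff\pi_{t,x}$. Convexity of superlevel sets then gives $F_t(x)\ge\bE(x)-\eta'-o(1)$. Finally, \eqref{eq:hprime} follows from \eqref{eq:F}, $\bE\ge0$, $F_t\ge-G-o(1)$, \eqref{eq:hh} and \eqref{eq:up}.
\end{proof}

\section{Proof of Theorem \ref{thm:stab}}\label{sec:stab}
We prove both assertions for times $t\ge t_1$, using only \ref{C1}--\ref{C2} about earlier times. The level $\ell_1$ is chosen first, then $\delta$, and then $\kappa$.

\begin{proof}[Proof of (i)]
It suffices to show that
\begin{equation}\label{eq:goal}
\sup_{[t_1,\tau]}|h'|\le e^{-\kappa\alpha},\qquad\int_{t_1}^\tau|h'|\le Ce^{-\kappa\alpha}.
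\end{equation}
Indeed, Lemma \ref{lem:close} then makes all inequalities in \eqref{eq:calm} strict at any finite $\tau$, so $\tau=\infty$. It also shows that $|\dot a|$, $|\dot b|$ and the variances are integrable. Since the variances have bounded derivatives, they tend to zero, and the solution is kept.

If $G_{\max}=0$, then $h'=0$. Otherwise, note that $(\frac34-\frac1q)\cdot\frac32\cdot\frac q{q-1}\ge1$ because $q\ge4$. So we can choose $\ell_1<\Delta_{\max}$ with
\begin{equation}\label{eq:l1}
\Big(\frac34-\frac1q\Big)\theta\ell_1>G_{\max}.
\end{equation}

\noindent\underline{\textit{Step 1: Contraction up to $t_2$.}} The condition $\theta>\theta_c$ says that $\chi:=1-\theta^*/\theta>1/q$. Choose $p\in[2,q)$ with $p\chi>1$. By \eqref{eq:hprime} and \eqref{eq:low}, on $[t_1,t_2]$ we have
\begin{equation}\label{eq:chi}
|h'_t|\le e^{-\chi L_t+o(\alpha)},\qquad e^{-L_t}\le\alpha^CM^X_p(t).
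\end{equation}
Thus $|h'|^p\le e^{o(\alpha)}(M^X_p)^{p\chi}$. This is $o(M_p^X)$ as long as $M_p^X\le e^{-c\delta\alpha}$, which holds at $t_1$ by \ref{C2}. By \eqref{eq:MX}, $M^X_p$ therefore decays at rate at least $\psi(p)/2$ on $[t_1,t_2]$. For small $\kappa$ we get $|h'_t|\le e^{-\kappa\alpha-c(t-t_1)}$ there. The second bound in \eqref{eq:chi} also shows that $t_2\le C\alpha$.

\noindent\underline{\textit{Step 2: Contraction after $t_2$.}} Suppose that $t_2<\tau$, so that $L_{t_2}=\beta\ell_1$. From now on we do not rely on any reply of the second agent. Let $\bar p=3q/4$, for which $\psi(\bar p)=\frac34I$. By \ref{C2}, \eqref{eq:chi} and \eqref{eq:Lup}, for $s\in[t_1,t_2]$,
\[
M^X_{\bar p}(t_1)\le e^{-\frac34L_{t_1}+o(\alpha)},\qquad|h_s'|^{\bar p}\le e^{-\frac34L_s+o(\alpha)},\qquad L_s+I(t_2-s)\ge\beta\ell_1 .
\]
Integrating \eqref{eq:MX} with $\eta$ arbitrarily small gives $M^X_{\bar p}(t_2)\le e^{-\frac34\beta\ell_1+o(\alpha)}$.

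For $t\ge t_2$, Lemma \ref{lem:dec} gives $|h'|\le e^{\alpha G_{\max}+o(\alpha)}M^X_{\bar p}$. Since $\frac34(1-1/\bar p)=\frac34-\frac1q$, inequality \eqref{eq:l1} shows that $|h'|^{\bar p}=o(M^X_{\bar p})$ as long as $M^X_{\bar p}\le2M^X_{\bar p}(t_2)$. So $M^X_{\bar p}$ decays exponentially on $[t_2,\tau]$, and $|h'_t|\le e^{-\kappa\alpha-c(t-t_2)}$ for small $\kappa$. This proves \eqref{eq:goal}.

Every $\theta\ge2$ is covered because $q/(q-1)<4/3$, $\theta^*\le1$ and $G_{\max}\le\Delta_{\max}$.
\end{proof}

\begin{proof}[Proof of (ii)]
By \ref{A3} and \ref{A4}, the set $\mathcal W$ is compact, and $\Delta\ge\bE>0$ on it. Hence $\Gamma=0$ on some interval $[0,2\ell_*]$ with $\ell_*>0$, and $\theta^*=\max_{\mathcal W}G/\Delta$.

\noindent\underline{\textit{Step 1: Choice of levels.}} We choose $0<\ell_0<\ell_1<\Delta_{\max}$, $T>0$ and $x_0$, with $\Delta(x_0)<\ell_0$ and $G(x_0)>0$, such that $J:=\theta\ell_0-G(x_0)>0$ and
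\begin{equation}\label{eq:levels}
\Gamma(\ell)<\theta\ell\ \text{ on }(0,\ell_1],\qquad\Psi(J,T)<\theta\ell_0,\qquad IT<\theta(\ell_1-\ell_0).
\end{equation}

Suppose first that $\theta^*<\theta<\theta_c$. Let $x_0$ maximize $G/\Delta$ on $\mathcal W$. Then $\Delta(x_0)\le G_{\max}/\theta^*\le\frac23\Delta_{\max}$. Since $q(\theta-\theta^*)<\theta$, we have $qJ<\theta\ell_0$ for $\ell_0$ slightly above $\Delta(x_0)$. Take $T=J/\mu$ and $\ell_1=\frac54\ell_0$. Then $\Psi(J,T)=qJ$ and $IT=qJ/4$, so \eqref{eq:levels} holds.

If $\theta\le\theta^*$, let $\bar\ell\le\Delta_{\max}$ be the smallest positive solution of $\Gamma(\ell)=\theta\ell$. For small $\eta>0$, let $x_0$ attain $\Gamma(\bar\ell-3\eta)$, and put $\ell_0=\bar\ell-2\eta$, $\ell_1=\bar\ell-\eta$ and $T=\theta\eta/(2I)$. As $\Gamma$ is Lipschitz, $0<J\le C\eta$. Hence $\Psi(J,T)\le C\eta$, and \eqref{eq:levels} holds again.

\noindent\underline{\textit{Step 2: The displacement is small and one-sided.}} For small $\kappa$ we have $\kappa<G(x_0)$, and $\theta\ell-\Gamma(\ell)\ge2\kappa$ on $[\ell_*,\ell_1]$. Let $t\in[t_1,t_2]$. If $L_t\le\beta\ell_*$, then $S_t$ is empty by \eqref{eq:hprime}. So in all cases \eqref{eq:hprime} gives
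\begin{equation}\label{eq:small}
|h_t'|\le e^{-\kappa\alpha}.
\end{equation}
Outside $\mathcal W$ we have $F_t\ge-o(1)$. The contribution of $\mathcal W$ to $\EE w(X_t)$ is at most $e^{-L_t+\alpha\Gamma(L_t/\beta)+o(\alpha)}$, so $\EE w(X_t)\le e^{o(\alpha)}$. On $S_t\subset\mathcal W$ we have $w(x)>w(a_t)$, $(x-a_t)\cdot\mathbf e\ge c_0/2$ and $|x-a_t|\le R_0+1$. Therefore
\begin{equation}\label{eq:side}
|h'_t|\le C\,h'_t\cdot\mathbf e,\qquad h_t'\cdot\mathbf e\ge e^{-o(\alpha)}\,\EE[w(X_t);X_t\in S_t].
\end{equation}

\noindent\underline{\textit{Step 3: Contraction stalls.}} We claim that $L_t<\beta\ell_1$ on $[t_1,\tau]$. Suppose not. For small $\delta$ we have $L_{t_1}<\beta\ell_0$, so $L_{t_2}=\beta\ell_1$ and there is a last time $s\in(t_1,t_2)$ with $L_s=\beta\ell_0$. By \eqref{eq:Lup} and \eqref{eq:levels}, $s+1+T\alpha<t_2$.

On $[s,s+1]$ we have $L_t=\beta\ell_0+O(1)$. By \eqref{eq:F}, $F_t=-G+o(1)$ near $x_0$. Using Lemma \ref{lem:tailX} on arbitrarily small balls around $x_0$ in \eqref{eq:side}, we obtain $|h_t'|\ge e^{-J\alpha-o(\alpha)}$ on $[s,s+1]$. By \eqref{eq:var} and \eqref{eq:hh}, $\dot v^X\ge-2\gamma v^X+c|h'|^2$. Hence $J_{s+1}\le J\alpha+o(\alpha)$, and \eqref{eq:L} gives
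\[
L_{s+1+T\alpha}\le\alpha\Psi(J+o(1),T)<\beta\ell_0 .
\]
This contradicts the choice of $s$. The claim follows, and so $t_2=\tau$.

\noindent\underline{\textit{Step 4: Escape.}} By \eqref{eq:small}, Lemma \ref{lem:close} applies. Since $\dot a=\lambda(h'+h'')$, \eqref{eq:side} gives, for finite $t\le\tau$,
\[
\int_{t_1}^t|h'|\le C\omega+C\int_{t_1}^t|h''|\le C\omega+Ce^{-\kappa\alpha/2}\Big(1+\int_{t_1}^t|h'|\Big).
\]
Thus $\int_{t_1}^\tau|h'|\le1$ and $\int_{t_1}^\tau(v^X+|\dot b|)\le Ce^{-\kappa\alpha/2}$. But $v^X\ge e^{-\beta\ell_1-o(\alpha)}$ by Step 3 and \eqref{eq:low}. Hence $\tau\le e^{(\theta\ell_1+1)\alpha}$.

At time $\tau$, the bounds on $b$, $m$ and the variances in \eqref{eq:calm} are strict, so $|a_\tau|=\omega$. Since $|a_{t_1}|\le\omega/2$ and $|\dot a|\le2\lambda e^{-\kappa\alpha}$, we have $\tau\ge e^{\kappa\alpha/2}$. In particular $V=o(1)$ on $[t_1,e^{\kappa\alpha/2}]$. Finally, let
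\[
A_\alpha:=\sup\big\{|a_t|:e^{\kappa\alpha/2}\le t\le e^{(\theta\ell_1+1)\alpha}\big\},
\]
which does not depend on $\omega$. We have shown that $A_\alpha\ge\omega_\alpha$ for large $\alpha$, for every admissible $\omega_\alpha\to0$. If $A_\alpha$ tended to zero along a sequence, we could choose $\omega_\alpha>A_\alpha$ along it. Hence $\liminf A_\alpha>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:global}}\label{sec:global}
Let $\eps=1$ and $t_1=\delta\alpha$. By Section \ref{sec:stab}, it remains to prove \ref{C1}--\ref{C2} and that $V=o(1)$ on $[\log\alpha,t_1]$. The difficulty is to show that both populations pass below the width $\alpha^{-1/2}$ in time $o(\alpha)$.

By \ref{A2} and \ref{A3}, $\sup_{|y|\ge r'}\rE(0,y)<0<\inf_{|x|\ge r'}\bE(x)$ for every $r'>0$. It follows that $\bE=f$ near $0$, so $f$ and $g$ have minima at $0$, which are nondegenerate by \ref{A5}. By cutting off their Taylor remainders, we extend $f$ and $g$ from a small ball $B_{r_1}$ to strongly convex functions on $\RR^d$ with bounded Hessians, such that
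\begin{equation}\label{eq:conv}
2\lambda\inf\lambda_{\min}(\nabla^2f)>\sigma^2\sup\operatorname{tr}\nabla^2f,\qquad\text{and likewise for }g .
\end{equation}
Let $\hat m_t$ and $n_t$ be the means of $X_t$ and $Y_t$ with the weights $e^{-\alpha f}$ and $e^{-\beta g}$.

\smallskip\noindent\underline{\textit{Step 1: Decoupling of the consensus points.}} Let $t\le t_1$, and suppose that $|m|$ and $\sup_x|\cony|$ are at most $R_0+1$ on $[0,t)$. Then the moments of order less than $q$ are bounded, and Lemma \ref{lem:mass}(a) gives
\[
\EE e^{-\alpha f(X_t)}\wedge\EE e^{-\beta g(Y_t)}\ge\alpha^{-d/2}e^{-C(1+t)} .
\]
By Jensen's inequality under the weighted law, $e^{\alpha f(\hat m_t)}\le1/\EE e^{-\alpha f(X_t)}$, and similarly for $n_t$. Therefore
\begin{equation}\label{eq:crude}
\alpha\big(|\hat m_t|^2+|n_t|^2\big)\le C(\log\alpha+t).
\end{equation}
For small $\delta$, Lemmas \ref{lem:mass}(a) and \ref{lem:lap} give $|\cony_t|\le R_0+o(1)$ and $F_t\ge\bE-C\delta$.

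Fix a small $r_0<r_1$. For $|x|\le r_0$, the weights $e^{\beta(\rE(x,y)-f(x))}$ and $e^{-\beta g(y)}$ agree on $B_{r_1}$ and are at most $e^{-c\alpha}$ outside it. This proves the first relation in
\begin{equation}\label{eq:decouple}
\cony_t(x)=n_t+O(e^{-c\alpha})\quad(|x|\le r_0),\qquad m_t=\hat m_t+O(e^{-c\alpha}).
\end{equation}
The second follows because $F_t+g(n_t)$ equals $f+O(e^{-c\alpha})$ on $B_{r_0}$ and is at least $c$ outside it. Here $c$ does not depend on $\delta$, once $\delta$ is small. These estimates strictly improve the assumed bounds, so by continuity they hold on all of $[0,t_1]$.

\smallskip\noindent\underline{\textit{Step 2: An almost monotone quantity.}} Let $s_1=\frac{\log\alpha}{4\mu}$ and $s_2=\alpha^\nu$, with $\nu>0$ small. By Lemma \ref{lem:mom}, \eqref{eq:crude} and the BDG inequality,
\[
\EE\sup_{[t,t+1]}|X|^4\le C(e^{-ct}+\alpha^{2\nu-2})\qquad(t\le2s_2).
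\]
So the event $\Omega_0$ that $|X_t|>r_0$ for some $t\in[s_1,2s_2]$ has probability at most $\alpha^{-5\nu}$, if $\nu$ is small. Let $\tilde Y$ solve \eqref{eq:lin} with centre $n$, Brownian motion $B^Y$ and $\tilde Y_{s_1}=Y_{s_1}$. By It\^o's formula, $D_t=\EE[|Y_t-\tilde Y_t|^2\,|\,X]$ satisfies $\dot D\le-\frac\gamma2D+C|\cony_t(X_t)-n_t|^2$. Hence
\begin{equation}\label{eq:tilde}
D_t\le Ce^{-c\alpha}\ \text{ outside }\Omega_0\quad(s_1\le t\le2s_2),\qquad\EE D_t\le C\alpha^{2\nu-2}\quad(s_2\le t\le2s_2).
\end{equation}

Let $(W,u,\phi)$ stand for either $(\sqrt\alpha X,\sqrt\alpha\,m,\alpha f(\cdot/\sqrt\alpha))$ or $(\sqrt\alpha\,\tilde Y,\sqrt\alpha\,n,\beta g(\cdot/\sqrt\alpha))$. On $[s_1,2s_2]$, the process $W$ solves \eqref{eq:lin} with deterministic centre $u$, and $|u|^2\le C\alpha^\nu$. By \eqref{eq:decouple} and \eqref{eq:tilde},
\begin{equation}\label{eq:bal}
\big|\EE[(W-u)e^{-\phi(W)}]\big|\le C(1+|u|)\alpha^{-5\nu}.
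\end{equation}
Put $Z=\EE e^{-\phi(W)}$ and $Q=\EE[|W-u|^2e^{-\phi(W)}]$. Then
\begin{align}
\dot Z&=\EE\Big[e^{-\phi(W)}\Big(\lambda\nabla\phi(W)\cdot(W-u)+\frac{\sigma^2}2|W-u|^2\big(|\nabla\phi|^2-\operatorname{tr}\nabla^2\phi\big)(W)\Big)\Big]\notag\\
&\ge cQ-C\alpha^{-4\nu}.\label{eq:Z}
\end{align}
Here we used \eqref{eq:conv} for the part with $\nabla\phi(W)-\nabla\phi(u)$, and \eqref{eq:bal} for the part with $\nabla\phi(u)$. Since $Z\le1$, we get $\int_{s_1}^{2s_2}Q\le C$.

\smallskip\noindent\underline{\textit{Step 3: Improving \eqref{eq:crude}.}} We have $|\Phi_{0,s_1}|\ge\alpha^{-1/4}$ with probability $\frac12$. So \eqref{eq:two} gives $\PP(|W_{s_1}|\ge\alpha^{1/8})\ge\frac15$. At $s_3=s_1+\frac4\gamma\log\alpha$, Lemma \ref{lem:mom} and \eqref{eq:crude} give $\EE|W_{s_3}|^2\le C\log\alpha$. Choose $\varrho=K\sqrt{\log\alpha}$ with $K$ so large that $|u|\le\varrho/2$ on $[s_1,s_3+3]$ and $\PP(|W_{s_3}|\ge\varrho)\le\frac1{10}$.

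Then $W$ meets the sphere of radius $\varrho$ during $[s_1,s_3]$ with probability at least $\frac1{10}$. It does so during some deterministic interval $[s-3,s-2]$, with $s\le s_3+3$, with probability at least $c/\log\alpha$. The strong Markov property and Lemma \ref{lem:mass}(b) give $\PP(|W_s|\le\eta\varrho)\ge c_\eta/\log\alpha$ for every $\eta>0$. Thus $Z_s\ge\alpha^{-o(1)}$. By \eqref{eq:Z} the same bound holds on $[s,2s_2]$. Jensen's inequality as in Step 1, together with \eqref{eq:bal}, now gives $|u|^2=o(\log\alpha)$ on $[s,2s_2]$.

\smallskip\noindent\underline{\textit{Step 4: Passing below the width $\alpha^{-1/2}$.}} Let $R=K'(1+\sup_{[s,2s_2]}|u|)$ with $K'$ large, so that $e^{\phi}\le\alpha^{o(1)}$ on $B_{2R}$. Let $H(z)=|z|^2\varphi(z/R)$, where the smooth cutoff $\varphi$ vanishes on $B_1$ and equals $1$ outside $B_2$. Outside $B_{2R}$, the generator of \eqref{eq:lin} applied to $H$ is at most $-\frac\gamma2H$. On $B_{2R}\setminus B_R$, both it and $H$ are bounded by $C|z-u|^2$. Therefore
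\[
\frac{\diff}{\diff t}\EE H(W)\le-\frac\gamma2\EE H(W)+\alpha^{o(1)}Q,\qquad\EE|W-u|^2\le4\,\EE H(W)+\alpha^{o(1)}Q .
\]
Since $\EE H(W_s)\le C\alpha$ and $\int Q\le C$, we obtain $\int_{s_2}^{2s_2}\EE|W-u|^2\le\alpha^{o(1)}$. We add these bounds for the two choices of $W$ and use \eqref{eq:tilde}. This gives a time $s_4\in[s_2,2s_2]$ at which
\[
\alpha(v^X+v^Y)\le\alpha^{-\nu/2},\qquad\alpha(|a|^2+|b|^2)=o(\log\alpha).
\]

\smallskip\noindent\underline{\textit{Step 5: Free contraction.}} Consider $t\in[s_4,t_1]$, for as long as $\alpha(v^X+v^Y)\le\alpha^{-\nu/3}$ and the means stay within $\alpha^{-1/2}$ of their values at $s_4$. By Jensen's inequality, $\EE e^{-\alpha f(X_t)}\ge e^{-\alpha\EE f(X_t)}\ge\alpha^{-o(1)}$. Since $e^{-\alpha f}$ is $C\sqrt\alpha$-Lipschitz, the covariance formula of Lemma \ref{lem:dec} gives
\[
|\hat m_t-a_t|\le\alpha^{1/2+o(1)}v^X_t=o\big(\sqrt{v_t^X}\big),
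\]
and likewise $|n_t-b_t|=o(\sqrt{v^Y_t})$. With \eqref{eq:decouple} and Lemma \ref{lem:mom}, for $2\le p<q$ and $\eta>0$,
\[
\dot M^X_p\le-(\psi(p)-\eta)M^X_p+e^{-c\alpha},\qquad\dot M^Y_p\le-(\psi(p)-\eta)M^Y_p+C_\eta M^X_p+e^{-c\alpha}.
\]
For $p=2$ this yields $v^X+v^Y\le C\alpha^{-1-\nu/2}e^{-c(t-s_4)}+Ce^{-c\alpha}$, so the means move by $o(\alpha^{-1/2})$. Hence the two conditions persist up to $t_1$.

Since $s_4=o(\alpha)$ and $\eta$ is arbitrary, the same inequalities give \ref{C2} once $I\delta<c$. Together with \eqref{eq:crude}, we have also shown that $|m_t|+|n_t|=o(1)$ on $[0,t_1]$, which completes \ref{C1}. Finally, Lemma \ref{lem:mom} and \eqref{eq:decouple} give $V(t)\le Ce^{-ct}+o(1)$ on $[0,t_1]$. \qed

\begin{thebibliography}{99}
\bibitem{BDEZ} E.~Bayraktar, Z.~Ding, I.~Ekren, and H.~Zhou. Uniform-in-time propagation of chaos for consensus-based minimax algorithm. arXiv:2602.14403, 2026.
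\bibitem{BDP} P.~Bianchi, R.-A.~Dragomir, and V.~Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907, 2025.
\bibitem{BHQ} G.~Borghi, H.~Huang, and J.~Qiu. A particle consensus approach to solving nonconvex-nonconcave min-max problems. arXiv:2407.17373, 2024.
\bibitem{CCTT} J.~A.~Carrillo, Y.-P.~Choi, C.~Totzeck, and O.~Tse. An analytical framework for consensus-based global optimization method. \emph{Math. Models Methods Appl. Sci.}, 28:1037--1066, 2018.
\bibitem{FR} T.~Fiez and L.~Ratliff. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.
\bibitem{FHKM} M.~Fornasier, H.~Huang, J.~Klemenc, and G.~Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.
\bibitem{FKR} M.~Fornasier, T.~Klock, and K.~Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.}, 34:2973--3004, 2024.
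\bibitem{FRRS} M.~Fornasier, P.~Richt\'arik, K.~Riedl, and L.~Sun. Consensus-based optimization with truncated noise. arXiv:2310.16610, 2023.
\bibitem{GHKV} N.~Gerber, F.~Hoffmann, D.~Kim, and U.~Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669, 2025.
\bibitem{HKS} H.~Huang, H.~Kouhkouh, and L.~Sun. Faithful global convergence for the rescaled consensus-based optimization. arXiv:2503.08578, 2025.
\bibitem{HQR} H.~Huang, J.~Qiu, and K.~Riedl. Consensus-based optimization for saddle point problems. \emph{SIAM J. Control Optim.}, 62:1093--1121, 2024.
\bibitem{HW} H.~Huang and J.~Warnett. Well-posedness and mean-field limit estimate of a consensus-based algorithm for min-max problems. arXiv:2602.12886, 2026.
\bibitem{JNJ} C.~Jin, P.~Netrapalli, and M.~I.~Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In \emph{Proc. ICML}, 2020.
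\bibitem{Kesten} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131:207--248, 1973.
\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 27:183--204, 2017.
\bibitem{SV} D.~W.~Stroock and S.~R.~S.~Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~III, pages 333--359, 1972.
\end{thebibliography}

\appendix
\section{Proof of Corollary \ref{cor:ex}}\label{sec:ex}
For $0<\eta<\frac14$ define
\[
k(x)=\min\{(x_1-1)_+,2\},\qquad P(x)=\min\{\eta|x|^2+5(|x|-2)_+,\,5\},
\]
\[
\rE(x,y)=P(x)-\min\{|y-k(x)e_1|^2,9\}.
\]
The unique best response is $k(x)e_1$. We have $\bE=P$, $\Delta=k^2$ and $G=k^2-P$. Assumptions \ref{A1}--\ref{A3} hold with $R_0=5$ and $c_0=1$. Near the origin $\rE=\eta|x|^2-|y|^2$, so \ref{A5} reduces to $2\lambda>d\sigma^2$, which follows from $q>4$.

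For a given value $k\in(0,1]$, the largest gain is $k^2-\eta(1+k)^2$, attained at $(1+k)e_1$. If $k(x)=1+s$ with $s\in[0,1]$, then $G(x)\le1+3s-\min\{4\eta+5s,5\}\le1-4\eta$. Hence
\[
\Gamma(\ell)=\big(\ell-\eta(1+\sqrt\ell)^2\big)_+\quad(\ell\le1),\qquad\Gamma(\ell)=1-4\eta\quad(\ell\ge1).
\]
This function vanishes near zero and is Lipschitz. Moreover $\theta^*=G_{\max}=1-4\eta$, $\Delta_{\max}=4$ and $\mathcal W\subset\{x_1\ge1\}$. So \ref{A4} holds, and
\[
\theta_c=\frac q{q-1}(1-4\eta).
\]
Given $\theta<q/(q-1)$, choose $\eta$ so small that $\theta<\theta_c$, and apply Theorem \ref{thm:global}. \qed

\end{document}
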